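# Cycle Patterns and Leaf Subdivisions for Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear decision tree for mean payoff games subdivides the space of edge weights into cones. Loho, Maat and Skomra showed that, on suitable arenas with $m$ edges, the arrangement of all hyperplanes of any such tree has a cone whose integer points have norm $2^{\Omega(m)}$. They left open what happens for the coarser subdivision into the leaves of the tree, and they conjectured that the underlying bound for cycle patterns on $n$ vertices can be raised to $2^{\Omega(m\log n)}$.

We strengthen their theorem in both directions. First, we construct arenas on which every deterministic linear decision tree has a nonempty *leaf* whose integer points have norm $2^{\Omega(m^{1/5}/\log m)}$. On these arenas, every such tree also has depth $\Omega(m^{6/5}/\log m)$. Second, we prove the conjecture with the optimal exponent. The worst-case weight needed to realize a cycle pattern is $(\Theta(\sqrt n))^{m-n+1}$, both on complete digraphs and, if parallel edges are allowed, for all $m\ge 2n$.

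## 1 Introduction

The winner of a mean payoff game (MPG) depends only on the signs of the weights of the cycles. This list of signs is the *cycle pattern* of the weighted graph, a notion introduced by Loho, Maat and Skomra [14]. They proved that every realizable cycle pattern on a strongly connected digraph with $n$ vertices and $m$ edges has an integer realization of norm at most $(n+1)^{(m-n+1)/2}$. They also gave patterns that need norm $2^{\Omega(m)}$, and conjectured a lower bound of $2^{\Omega(m\log n)}$.

We have two aims. The first is to close this gap. We show that the upper bound is optimal up to a constant factor in the base, for complete digraphs and for suitable digraphs with parallel edges whenever $m\ge 2n$ (Theorem 2.4). The second and main aim is to show that large weights remain unavoidable when an algorithm looks at much less than the cycle pattern.

### 1.1 Geometric hardness for games on graphs

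Many algorithms for MPGs access the weights only through linear inequalities. On a fixed arena, such an algorithm is a *linear decision tree* (LDT). The hyperplanes at all nodes of the tree form the *node subdivision*. Its *representability measure* is the least $W$ such that every cone contains an integer point of norm at most $W$. The main lower bound of [14] states that, on suitable arenas, this measure is $2^{\Omega(m)}$ for every LDT. Our result on cycle patterns gives the tight form of this statement (Corollary 5.1).

However, a single run of the algorithm meets only the hyperplanes on one path. A preprocessing of the weights leaves the run unchanged as soon as it preserves the leaf that is reached. The bound of [14] does not exclude such a preprocessing, and the size of the corresponding measure for the *leaf subdivision* is posed as an open problem in [14, Section 6.2].

We construct arenas on which this measure is $2^{\Omega(m^{1/5}/\log m)}$ for every deterministic LDT, with no restriction on its depth or on the size of its coefficients (Theorem 5.2). The reason is that every tree has $2^{\Omega(m^{6/5}/\log m)}$ nonempty leaves, which exceeds the number of short integer vectors.

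The arenas contain gadgets of size about $L$ that extract a bit of low order from an $L$-bit number. Each gadget is shared between many numbers, and a winning strategy applies it to at most one of them. A decision tree does not know in advance which numbers matter, and it has to resolve many more numbers than there are gadgets.

### 1.2 Related work

Håstad [10] constructed threshold functions that need nearly the largest possible weights. Alon and Vũ [2] extended his construction to $0/1$-matrices with large inverses. The relevance of these matrices to cycle patterns was pointed out in [14], and we use them as a black box. Closest in spirit to Section 2 is the work of Long and Servedio [15] on the weights of halfspaces over Hamming balls. There every sparse vector is available, while we may only use cycles. Wang and Wein [18] recently proved exponential bounds for integer weights that preserve shortest paths in acyclic graphs.

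Strongly polynomial algorithms for MPGs have recently been announced; see Comin [6] and the work of OpenAI cited there. Our bounds are compatible with these algorithms. In the LDT model, the point location theorem of Kane, Lovett and Moran [13] gives trees of depth $O(m^2\log m)$ for every arena. We are not aware of an earlier lower bound of the form $m^{1+\varepsilon}$ for MPGs in this model. For subdivisions into boxes, Hershberger, Suri and Tóth [11] showed that a partition tree may need many more leaves than there are cells.

Several ideas in the proof of Theorem 5.2 come from elsewhere.

- The function in Section 3.3 is a variant of the pointer function of Göös, Pitassi and Watson [9], with an adversary as in [3]. Its pointers are stored in the manner of the cheat sheets of [1].
- Neutralizing a pivot variable by a majority gadget is the *stifling* technique for parity decision trees [5]; see also [4].
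- Repeated folding by absolute values is familiar from lower bounds for neural networks [17].
- The passage from nested fixed points to games, and from priorities to weights, is classical [7, 12].

We add a lifting theorem for the number of leaves of an LDT, and a game in which the folding gadgets can be shared.

### 1.3 Outline of the paper

Section 2 treats cycle patterns. Sections 3 and 4 are independent of it. In Section 3 we transfer lower bounds for Boolean queries to LDTs and define a hard function. In Section 4 we encode this function in a small game. Section 5 draws the consequences for both subdivisions.

## 2 Cycle patterns

### 2.1 Basics

Let $G=(V,E)$ be a strongly connected digraph, possibly with parallel edges. We write $n=|V|$, $m=|E|$ and $\mu=m-n+1$. Cycles and paths are directed and simple, and *norm* means maximum norm. The characteristic vectors $\chi(C)$ of the cycles span a space of dimension $\mu$ [14, Lemma 2.2]. A *cycle basis* is a set of cycles whose vectors form a basis of this space.

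A vector $w\in\mathbb R^E$ *realizes* the cycle pattern $C\mapsto\operatorname{sgn}w(C)$. Let $W(G)$ be the least integer such that every realizable cycle pattern of $G$ has an integer realization of norm at most $W(G)$. By [14, Theorem 2.5],
$$W(G)\le (n+1)^{\mu/2}.\tag{1}$$

Alon and Vũ [2] constructed invertible $0/1$-matrices of order $k$ whose inverse has an entry of absolute value at least $k^{k/2}2^{-(2+o(1))k}$. We fix $c_0\in(0,1)$ such that, for every $k\ge1$, there is such a matrix with an inverse entry of absolute value at least $2(c_0\sqrt k)^k$.

### 2.2 Tight lower bounds on cycle patterns

The first lemma is the usual passage from a large inverse to large weights, as in [2].

**Lemma 2.1.** *Let $C_1,\dots,C_\mu$ be a cycle basis. Let $w^*\in\mathbb R^E$ satisfy $w^*(C_1)=1$ and $w^*(C_i)=0$ for $i>1$. Then for every cycle $C$ there is a realizable pattern without $0$-cycles whose integer realizations have norm at least $|w^*(C)|/n$.*

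*Proof.* Write $\chi(C)=\sum_i\lambda_i\chi(C_i)$, so that $\lambda_1=w^*(C)$. Choose $s_i\in\{\pm1\}$ with $s_i\lambda_i\ge0$. The inequalities $s_iw(C_i)>0$ define a nonempty open cone. Take the pattern of a point of this cone with no cycle of weight zero. Every integer realization $w$ has $s_iw(C_i)\ge1$ for all $i$. Hence $n\|w\|_\infty\ge w(C)\ge\sum_i|\lambda_i|\ge|\lambda_1|$. ∎

We build the basis one block of edges at a time.

**Definition 2.2.** A *chain* in $G$ consists of disjoint nonempty edge sets $B_0,\dots,B_p$ with $p\ge1$, edges $f_j\in B_j$, and, for each edge $e$ in these sets, a path $P_e\ne e$ with the same start and end as $e$. Writing $H_j=G-(B_{j+1}\cup\dots\cup B_p)$, we require the following.

1. The graph $H_0$ is strongly connected.
2. For $j\ge1$, some cycle $Z_j$ of $H_{j-1}$ contains the paths $P_e$, $e\in B_j\cup\{f_{j-1}\}$, as pairwise edge-disjoint subpaths.

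Replacing any of these subpaths of $Z_j$ by the corresponding edges gives a cycle again.

**Lemma 2.3.** *If $G$ has a chain with $k_j=|B_j|$, then*
$$W(G)\ge\frac1{2n}\prod_{j=1}^p\bigl(c_0\sqrt{k_j}\bigr)^{k_j}.$$

*Proof.* We construct a cycle basis and a vector $w^*$ as in Lemma 2.1 on $H_0,H_1,\dots,H_p$ in turn. Put $y(e)=w^*(e)-w^*(P_e)$.

Let $C_1$ arise from $Z_1$ by replacing $P_{f_0}$ with $f_0$. Extend $C_1,Z_1$ to a cycle basis of $H_0$. Choose $w^*$ on $H_0$ so that $C_1$ has weight $1$ and the other basis cycles have weight $0$. Then $y(f_0)=1$.

For $j\ge1$, take an invertible $0/1$-matrix $A$ with columns indexed by $B_j$ and
$$|(A^{-1})_{f_j,1}|\ge2(c_0\sqrt{k_j})^{k_j}.$$
For each row $i$, form a cycle from $Z_j$ by replacing $P_e$ with $e$ whenever $A_{ie}=1$. In the cycle of the first row we may also replace $P_{f_{j-1}}$ with $f_{j-1}$. Let $\varepsilon\in\{0,1\}$ indicate whether we do so.

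Since $A$ is invertible, these $k_j$ cycles extend the basis of $H_{j-1}$ to a basis of $H_j$. They all have weight zero exactly if
$$A\,(y(e))_{e\in B_j}=-w^*(Z_j)\mathbf 1-\varepsilon\,y(f_{j-1})\,(1,0,\dots,0)^T.$$
This system defines $w^*$ on $B_j$. The two choices of $\varepsilon$ give values of $y(f_j)$ that differ by $(A^{-1})_{f_j,1}\,y(f_{j-1})$. So one of them satisfies $|y(f_j)|\ge(c_0\sqrt{k_j})^{k_j}|y(f_{j-1})|$.

Finally, replacing $P_{f_p}$ with $f_p$ changes the weight of $Z_p$ by $y(f_p)$. Thus some cycle $C$ has $|w^*(C)|\ge|y(f_p)|/2$, and Lemma 2.1 applies. ∎

**Theorem 2.4.** *There is a constant $\gamma>0$ for which the following hold.*

1. *For all $n\ge2$ and $m\ge2n$, some strongly connected digraph with $n$ vertices and $m$ edges, parallel edges allowed, has $W(G)\ge(\gamma\sqrt n)^{\mu}$.*
2. *The complete digraph on $n\ge2$ vertices has $W(G)\ge(\gamma\sqrt n)^{\mu}$.*
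3. *There are arbitrarily large simple strongly connected digraphs with feedback arc set number $1$ and $W(G)\ge2^{\gamma n^2}$.*

*Proof.* We use the elementary inequality
$$k\ln k\ge k\ln h-h\qquad(k,h>0).\tag{2}$$

(1) Start with a cycle $Z$ on $n$ vertices and add an edge $f_0$ parallel to one of its edges. Put $B_0=\{f_0\}$. Add the remaining $\mu-2$ edges in blocks of size $n-1$, the last block being possibly smaller. Choose the edges of $B_j$ so that the edges of $B_j\cup\{f_{j-1}\}$ are parallel to distinct edges of $Z$, and pick any $f_j\in B_j$.

This is a chain with $Z_j=Z$. Applying (2) to the last block gives
$$W(G)\ge\frac{e^{-n/2}}{2n}\bigl(c_0\sqrt{n-1}\bigr)^{\mu-2}.$$
The claim follows because $\mu\ge n$.

(2) We may assume that $n$ is large and $V=\{1,\dots,n\}$. For each power of two $h$ with $8\le h<n$, let $E_h$ be the set of edges whose smaller endpoint lies in $(h,2h]$. Group the edges $(u,v)\in E_h$ by the sign of $u-v$ and by $u+v\bmod n$. This gives at most $2n$ matchings with at most $h$ edges each. Split them into at most $8n$ *pieces* with at most $h/4$ edges each.

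Let $f_0=(1,2)$ and $B_0=\{f_0\}$, and let $P_{f_0}$ be the path $1,3,2$. Process the pieces in order of increasing $h$. From the current piece, discard the at most two edges that meet the last chosen edge $f_{j-1}$. If any edges remain, they form $B_j$, and we pick $f_j\in B_j$.

Call the vertices $1,\dots,h$ *hubs*. No edge of $B_j$ meets a hub, and the middle vertex of $P_{f_{j-1}}$ is a hub. For $e=(u,v)\in B_j$, let $P_e$ be the path $u,z_e,v$, where the $z_e$ are distinct hubs outside $P_{f_{j-1}}$. We now have $k_j+1$ vertex-disjoint paths. Join them into a cycle $Z_j$ through $k_j+1$ further hubs. This uses at most $2k_j+4\le h$ hubs in total. Every edge of $Z_j$ meets a hub and therefore lies in $H_{j-1}$. Moreover, $H_0$ contains all edges at vertex $1$. So we have a chain.

Let $m_h\le2nh$ be the number of edges of $E_h$ that lie in blocks. There are $O(n\log n)$ pieces, so $\sum_hm_h=n^2-O(n\log n)$. By (2),
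$$\sum_{j\ge1} k_j\ln k_j\ \ge\ \sum_h(m_h\ln h-8nh)\ \ge\ \ln n\sum_hm_h-2n\sum_hh\ln\frac nh-16n^2 .$$
Since $\sum_hh\ln(n/h)=O(n)$, the right side is $n^2\ln n-O(n^2)$. Lemma 2.3 gives the claim.

(3) Fix $k$ with $(c_0\sqrt k)^k\ge2$. Take vertices $s_1,\dots,s_{2k+1}$. For $i\le2k$, take a vertex $z_i$ and sets $X_i,Y_i$ of $h$ vertices each, with all edges
$$s_i\to X_i\to z_i\to Y_i\to s_{i+1}\qquad\text{and}\qquad X_i\to Y_i.$$
Add the edge $(s_{2k+1},s_1)$, which lies on every cycle.

For $e\in X_i\times Y_i$, let $P_e$ be the path of length two through $z_i$. Form $2h^2$ blocks by alternately taking one unused edge of $X_i\times Y_i$ for every odd $i$ and for every even $i$. With any choice of the $f_j$, this is a chain. Hence $W(G)\ge2^{2h^2-1}/(2n)$, where $n=\Theta(h)$. ∎

By (1), parts 1 and 2 are optimal up to the value of $\gamma$. Part 3 improves the bound $2^{\Omega(n)}$ of [14, Theorem 2.10]. The remaining special case of that theorem, $2^{\Omega(m)}$ for patterns induced by priorities, is already tight. Indeed, one can sort the edges by priority and give the $j$-th edge the weight $\pm2^j$, according to the parity of its priority.

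## 3 From Boolean queries to linear decision trees

### 3.1 Basics

In this section, an LDT is a finite binary tree with an output at each leaf and a test $h(x)\ge0$ at each inner node, where $h$ is an arbitrary affine function.

Let $F$ be a Boolean function defined on a subset of $\{0,1\}^I$. Its *query complexity* $\mathrm D(F)$ is the least number of bits that a deterministic adaptive algorithm must read, in the worst case, to compute $F$ on its domain. If $\mathrm D(F)\ge1$, then $F$ takes both values. Furthermore, every bit has a value such that fixing the bit to this value lowers $\mathrm D(F)$ by at most one.

We encode bits by real numbers. Put
$$\varphi(\xi)=1-\operatorname{dist}(\xi,4\mathbb Z).$$
The *bit* of $\xi$ is $1$ if $\varphi(\xi)\ge0$ and $0$ otherwise. In an interval whose length is a multiple of $4$, each bit occupies half of the length.

Let $N=3|I|$, and group the coordinates of $x\in\mathbb R^N$ into triples $(x_{i,1},x_{i,2},x_{i,3})$ for $i\in I$. We define $\operatorname{dec}(x)\in\{0,1\}^I$ by taking the majority of the three bits in each triple.

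### 3.2 A lower bound on the number of leaves

**Theorem 3.1.** *Let $D$ be an integer with $1\le D\le\mathrm D(F)$, and let $q\ge(32N)^{2D+6}$ be a power of two. Suppose that an LDT outputs $F(\operatorname{dec}(x))$ for every $x\in[0,q]^N$ for which this value is defined. Then the points of $[0,q]^N$ reach at least $q^{D/2}$ different leaves.*

Fix such a tree. Let $K$ be the power of two with $2N\le K<4N$, and put $\ell_s=4K^{D-s}$ for $0\le s\le D$.

We call $x$ *cornered* if there are tests $h_1,\dots,h_D$ on its path, and a nonzero $D\times D$ minor $\Delta$ of the matrix of their linear parts, such that
$$\prod_{j=1}^D|h_j(x)|\le(N\ell_0)^D\,|\Delta|.\tag{3}$$
This condition is invariant under rescaling the tests. The cornered points form a semialgebraic set, which is therefore measurable.

**Lemma 3.2.** *At least a fraction $8^{-D}$ of $[0,q]^N$ is cornered.*

*Proof.* Consider a set $J\subseteq I$ of size $s$, an assignment $\rho\in\{0,1\}^J$ with $\mathrm D(F|_\rho)\ge D-s$, and one *pivot* coordinate in each triple of $J$. The coordinates of the triples outside $J$ are *free*. We call $Q\subseteq[0,q]^N$ an *$s$-slice* if, for some such data, the following hold.

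- **(a)** There are tests $h_1,\dots,h_s$, suitably rescaled, that lie on the path of every point of $Q$. Each is constant on $Q$ with absolute value at most $N\ell_0$. Their minor on the pivots is $\pm1$.
- **(b)** For $i\in J$, the two other coordinates of triple $i$ are constant on $Q$, and both have the bit $\rho(i)$.
- **(c)** The projection of $Q$ to the free coordinates is an axis-parallel cube of side $\ell_s$.

By (a) and (b), the pivots are affine functions of the free coordinates on $Q$. We use the free coordinates to parametrize and measure $Q$.

We show by downward induction that at least a fraction $8^{s-D}$ of every $s$-slice is cornered. This suffices, because $\ell_0$ divides $q$ and so $[0,q]^N$ is tiled by $0$-slices. The case $s=D$ follows from (a).

Let $s<D$. By (b) and (c), the map $\operatorname{dec}$ attains every extension of $\rho$ on $Q$. Since $F|_\rho$ takes both values, the points of $Q$ do not all reach the same leaf. Let $h$ be the test at the last node common to all their paths. Both outcomes of this test occur on $Q$.

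Express $h|_Q$ in the free coordinates, and rescale $h$ so that the largest absolute value of a linear coefficient is $1$. Then $|h|\le N\ell_s$ on $Q$. Let $\xi$ be a coordinate with coefficient $\pm1$, and let $i$ be its triple. Let $y$ consist of the other two coordinates of that triple, and $z$ of the remaining free coordinates. On $Q$ we have
$$h=\pm\xi+\langle\alpha,y\rangle+\langle\beta,z\rangle+\text{const},\qquad\|\beta\|_\infty\le1 .$$
We make $\xi$ the new pivot. Its coefficient in this expression is the Schur complement obtained by eliminating the old pivots. Hence the minor of $h_1,\dots,h_s,h$ on the $s+1$ pivots is $\pm1$. Choose $\rho(i)$ so that the remaining query complexity is at least $D-s-1$.

Tile the range of $z$ by cubes of side $\ell_{s+1}$. Choose one such cube $Z$, with center $z_0$. Choose a value of $y$ in its range with both bits equal to $\rho(i)$, and a value $\xi_0$ in the middle half of the range of $\xi$. For $z\in Z$ we have
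$$|\langle\beta,z-z_0\rangle|\le N\ell_{s+1}/2\le\ell_s/4.$$
Hence the points $(\xi_0\mp\langle\beta,z-z_0\rangle,\,y,\,z)$ with $z\in Z$ all lie in $Q$. The function $h$ is constant on them, so they form an $(s+1)$-slice.

The admissible $y$ fill a quarter of their range, and the admissible $\xi_0$ fill half of theirs. For fixed $Z$, the map $(\xi_0,y,z)\mapsto(\xi,y,z)$ is a shear and preserves volume. So these slices fill one eighth of $Q$. The induction hypothesis and Fubini's theorem finish the proof. ∎

A cornered point that is not too close to the boundary of its leaf forces this leaf to be small.

*Proof of Theorem 3.1.* For each leaf, consider the closure $Y$ of the set of points of $[0,q]^N$ that reach it. This set is convex, and we ignore it if it has volume zero. Let $g$ be its centroid. Put $\eta=8^{-D}/(2N)$ and $Y'=\eta g+(1-\eta)Y$.

The sets $Y\setminus Y'$ together occupy at most a fraction $N\eta=8^{-D}/2$ of the cube. By Lemma 3.2, the sets $Y$ for which $Y'$ contains a cornered point have total volume at least $8^{-D}q^N/2$.

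Fix such a set $Y$ and a cornered point $x\in Y'$, with tests $h_j$ and minor $\Delta$. After changing signs, all $h_j$ are nonnegative on $Y$. Minkowski's centroid theorem states that $g-\frac1N(Y-g)\subseteq Y$; see [16]. It gives $\max_Yh_j\le(N+1)h_j(g)$. Also $h_j(x)\ge\eta h_j(g)$. Therefore
$$0\le h_j\le\frac{N+1}{\eta}\,h_j(x)\quad\text{on }Y.$$
Replace the $D$ coordinates of the minor by $h_1,\dots,h_D$. This change of variables has Jacobian $\pm\Delta$, so (3) yields
$$\operatorname{vol}Y\le q^{N-D}\Lambda^D,\qquad\Lambda=\frac{(N+1)N\ell_0}{\eta}\le16N^3(32N)^D .$$
The number of leaves is thus at least $\frac12 8^{-D}(q/\Lambda)^D\ge(q/(16\Lambda))^D$. Finally, $16\Lambda\le(32N)^{D+3}\le\sqrt q$. ∎

### 3.3 A function with large query complexity

Let $t=2^b$ with $b\ge2$, and let $R=\lfloor t/(2b)\rfloor$. A *cell* is a pair $a=(c,i)$ of a column $c\in\{1,\dots,t\}$ and a row $i\in\{0,1\}^b$. A *transversal* contains one cell of each column.

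For every *round* $r\in\{1,\dots,R\}$ and every cell $a$, the input has the bits
$$\operatorname{open}(r,a),\qquad\operatorname{mark}(r,a),\qquad\operatorname{sheet}(r,a,c,j,\beta),$$
where $1\le c\le t$, $1\le j\le b$ and $\beta\in\{0,1\}$. There are $O(t^4)$ bits in total. The *default* value is $1$ for the bits $\operatorname{open}$ and $0$ for all others.

Round $r$ is *complete* if there are a transversal $\Pi_r$ and a cell $a_r\in\Pi_r$ such that the bits of the round differ from the default exactly as follows:

- $\operatorname{open}(r,a)=0$ for $a\in\Pi_r\setminus\{a_r\}$;
- $\operatorname{mark}(r,a_r)=1$;
- $\operatorname{sheet}(r,a_r,c,j,i_j)=1$ for all $(c,i)\in\Pi_r$ and all $j$.

Thus the sheet of the marked cell spells out the transversal. Complete rounds are *compatible* if their transversals are pairwise disjoint and their marked cells lie in distinct columns. A round is *empty* if it has no marked cell.

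**Definition 3.3.** The function $F_t$ equals $1$ if all rounds are complete and compatible. It equals $0$ if some round is empty and the preceding rounds are complete and compatible. Otherwise it is undefined.

**Lemma 3.4.** *We have $\mathrm D(F_t)\ge Rt^2/4$.*

*Proof.* An adversary maintains an input, initially the default one, and answers queries from it. It also maintains pairwise disjoint sets $\Pi_r$, initially empty. A cell $a$ is *touched* in round $r$ once some bit belonging to $(r,a)$ has been read. It is *available* in round $r$ if it is untouched in that round and lies in no $\Pi_s$ with $s\ne r$.

While round $r$ is not complete, the adversary follows two rules.

1. When $t/2$ cells of a column have been touched in round $r$, it adds one available cell $a$ of that column to $\Pi_r$ and sets $\operatorname{open}(r,a)=0$.
2. When $|\Pi_r|=t/2$, it completes the round. It adds an available cell from each remaining column to $\Pi_r$. Among these new cells it chooses $a_r$, in a column that contains no marked cell of another round. It then sets the bits of the new cells as required.

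Since $R-1<t/2$, all these choices are possible. The completion in rule 2 could equally be carried out at any earlier moment. Only unread bits are ever changed, and the complete rounds are compatible.

Completing a round takes at least $t^2/4$ queries to that round. After fewer than $Rt^2/4$ queries, some round is therefore still empty, and the current input has value $0$. Completing all remaining rounds gives an input of value $1$ that agrees with the same answers. ∎

## 4 Games on graphs

### 4.1 Basics

An *arena* is a digraph without sinks whose vertices are divided between the players Max and Min. Given edge weights, Max *wins* from a vertex $v$ if Max has a positional strategy under which every cycle reachable from $v$ has nonnegative weight. Solving the MPG means finding all such vertices; see [8] and [14, Section 4.1]. If Min has a positional strategy under which all cycles reachable from $v$ are negative, then Max does not win from $v$.

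### 4.2 Systems with selectors

We describe our arenas through monotone Boolean systems.

**Definition 4.1.** A *system* over $I$ is a finite set of variables of two kinds.

- A *formula variable* carries a formula built from variables with $\wedge$ and $\vee$. Some formula variables are declared *recurrent*.
- A *selector* carries a nonempty list of variables, its *arguments*. Each argument is labelled by an index in $I$.

One non-recurrent formula variable, $\mathsf{Out}$, occurs in no formula or list. The *size* of the system is the total length of all formulas and lists.

Fix an input $z\in\{0,1\}^I$. The *bit* of an argument with label $i$ is $z_i$.

A set $X$ of variables *supports* a formula variable if its formula is true when exactly the variables in $X$ are true. It supports a selector if some argument in $X$ has bit $1$.

A set $Y$ *refutes* a formula variable if its formula is false when exactly the variables in $Y$ are false. It refutes a selector if all arguments lie in $Y$, except possibly one, which has bit $0$. Both supporting and refuting are preserved when the set grows.

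**Definition 4.2.** The system *accepts* $z$ if there is a linearly ordered set $X\ni\mathsf{Out}$ in which every recurrent variable is supported by $X$, and every other variable is supported by the set of its predecessors.

It *rejects* $z$ if there are sets $\emptyset=Y_0\subseteq\dots\subseteq Y_p\ni\mathsf{Out}$ such that every recurrent variable of $Y_s$ is refuted by $Y_{s-1}$, and every other variable of $Y_s$ is refuted by $Y_s$.

The point of the next lemma is that the precision $L$ is paid once per selector, however many arguments the selector has.

**Lemma 4.3.** *Consider a system of size $S$ with $k$ selectors, and let $q=2^L$ with $L\ge2$. There are a strongly connected arena with $O(S+kL)$ edges, a vertex $v_0$, and an affine map $x\mapsto w(x)$ into the edge weights, such that the following holds for all $x\in[0,q]^N$. If the system accepts $\operatorname{dec}(x)$, then Max wins from $v_0$ for the weights $w(x)$. If it rejects $\operatorname{dec}(x)$, then Max does not win from $v_0$.*

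*Proof.* Each variable gets a *block* of vertices with one *entry*. A block has *inner* edges, and *outer* edges that lead to entries of blocks. Inner edges have weight zero unless stated otherwise.

The block of a formula variable is the tree of its formula, entered at the root. Max owns the $\vee$-vertices and Min owns the others. Each leaf has one outer edge, to the entry of the variable it names.

The block of a selector contains three gadgets, indexed by $\kappa\in\{1,2,3\}$. At the entry, Max chooses two of the gadgets, and then Min chooses one of these two. Gadget $\kappa$ has vertices $u_\ell,u'_\ell$ for $0\le\ell\le L$ and is entered at $u_L$. It is built as follows.

- For $\ell\ge1$, Max owns $u_\ell$, which has edges of weight $-2^{L-\ell}$ to $u_{\ell-1}$ and $u'_{\ell-1}$.
- For $\ell\ge1$, Min owns $u'_\ell$, which has edges of weight $2^{L-\ell}$ to $u_{\ell-1}$ and $u'_{\ell-1}$.
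- Max owns $u_0$ and $u'_0$.
- Each argument, with label $i$, has a Min vertex $v$. The edges $(u_0,v)$ and $(u'_0,v)$ have weights $x_{i,\kappa}$ and $-x_{i,\kappa}$. From $v$ there is an inner edge back to $u_L$ and an outer edge to the entry of the argument.

Fix such a vertex $v$ and put $\xi=x_{i,\kappa}$. Define $U_0=\xi$ and $U_\ell=|U_{\ell-1}|-2^{L-\ell}$. In the acyclic game that is forced to end in $v$, the vertices $u_\ell$ and $u'_\ell$ have values $U_\ell$ and $-U_\ell$. As $0\le\xi\le2^L$, induction gives
$$U_\ell=2^{L-\ell}-\operatorname{dist}(\xi,2^{L-\ell+2}\mathbb Z)\qquad(2\le\ell\le L).$$
So $U_L=\varphi(\xi)$. By positional choices, Max can ensure that every inner path from $u_L$ to $v$ has weight at least $\varphi(\xi)$. Likewise, Min can ensure weight at most $\varphi(\xi)$.

We obtain two facts about positional play inside a block, starting from its entry.

- **(A)** If $X$ supports the variable, Max can ensure that all reachable inner cycles are nonnegative and all reachable outer edges lead to $X$.
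- **(B)** If $Y$ refutes the variable, Min can ensure that all reachable inner cycles are negative and all reachable outer edges lead to $Y$.

Both are clear for formulas. For a selector in (A), take an argument in $X$ with bit $1$ and label $i$. Max chooses two gadgets with $\varphi(x_{i,\kappa})\ge0$ and plays optimally towards the vertex of this argument.

For a selector in (B), Min takes the outer edge at every argument in $Y$. If there is a remaining argument, with label $i$, then at least two gadgets have $\varphi(x_{i,\kappa})<0$. Min chooses such a gadget from any pair, plays optimally for this argument, and returns to $u_L$ from its vertex.

Let $v_0$ be the entry of $\mathsf{Out}$. Delete the vertices that are not reachable from $v_0$, and let $n$ be the number of remaining vertices. Inner edges have absolute weight at most $q$. Give the outer edges that leave recurrent blocks the weight $n^2q$, and all other outer edges the weight $-nq$. A cycle containing an outer edge is then positive if it leaves a recurrent block, and negative otherwise.

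To make the arena strongly connected, add a *return* edge from every other vertex to $v_0$. It has weight $-n^3q$ at a Max vertex and $n^3q$ at a Min vertex. A cycle contains at most one return edge, and this edge determines its sign. The strategies below use no return edge, so every cycle through a return edge of the opponent has the desired sign.

If the system accepts, Max plays according to (A) in every block of $X$, with the supporting sets from Definition 4.2. The play stays in these blocks. It moves to an earlier variable whenever it leaves a non-recurrent block. So every reachable cycle with an outer edge and no return edge leaves a recurrent block. Hence all reachable cycles are nonnegative.

If the system rejects, let the *level* of a variable in $Y_p$ be the least $s$ for which it lies in $Y_s$. In a block of level $s$, Min plays according to (B), with $Y_{s-1}$ if the block is recurrent and with $Y_s$ otherwise. Along outer edges the level never increases, and it drops when a recurrent block is left. So no reachable cycle without a return edge leaves a recurrent block. Hence all reachable cycles are negative. ∎

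### 4.3 Sharing selectors between rounds

The function $F_t$ needs $\Omega(t^3/\log t)$ queries, but we can express it with $O(t^2)$ selectors. A complete round *holds* the cells of its transversal and of its marked column. It *frees* the selectors of all other cells for later rounds.

**Proposition 4.4.** *There is a system of size $O(Rt^4)$ with at most $3t^2$ selectors that accepts every input with $F_t=1$ and rejects every input with $F_t=0$.*

*Proof.* Write $a'\sim a$ if the two cells lie in the same column. The formula variables are the following, where empty conjunctions and disjunctions are omitted:
$$
\begin{aligned}
\mathsf{On}_{r,a}&=\mathsf{Held}_{r,a}\wedge\bigwedge_{s<r}\mathsf{Free}_{s,a},\\
\mathsf{Addr}_{r,a}&=\mathsf{Mark}_a\wedge\bigwedge_{s<r}\mathsf{Free}_{s,a}\wedge\bigwedge_{a'\sim a}\Bigl(\mathsf{Open}_{a'}\vee\bigvee_{s<r}\mathsf{Held}_{s,a'}\Bigr),\\
\mathsf{Ptr}_{r,(c,i)}&=\bigwedge_{j=1}^b\mathsf{Digit}_{r,c,j,i_j},\\
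\mathsf{Held}_{r,a}&=\mathsf{Ptr}_{r,a}\vee\bigvee_{a'\sim a}\mathsf{Addr}_{r,a'},\\
\mathsf{Free}_{r,a}&=\Bigl(\bigvee_{a'\not\sim a}\mathsf{Addr}_{r,a'}\Bigr)\wedge\Bigl(\bigvee_{a'\sim a,\ a'\ne a}\mathsf{Ptr}_{r,a'}\Bigr),\\
\mathsf{Out}&=\bigwedge_r\bigvee_a\mathsf{Addr}_{r,a}.
\end{aligned}
$$
Exactly the variables $\mathsf{Held}_{r,a}$ are recurrent. The selectors are as follows.

| selector | arguments | labels |
|---|---|---|
| $\mathsf{Open}_a$ | $\mathsf{On}_{r,a}$ for all $r$ | $\operatorname{open}(r,a)$ |
| $\mathsf{Mark}_a$ | $\mathsf{On}_{r,a}$ for all $r$ | $\operatorname{mark}(r,a)$ |
| $\mathsf{Digit}_{r,c,j,\beta}$ | $\mathsf{Addr}_{r,a}$ for all $a$ | $\operatorname{sheet}(r,a,c,j,\beta)$ |

There are $2t^2+2Rtb\le3t^2$ selectors, and the size is $O(Rt^4)$.

For a complete round, let $S_r$ be the union of $\Pi_r$ and the column of $a_r$. Put $T_r=S_r\setminus(S_1\cup\dots\cup S_{r-1})$. If rounds $1,\dots,r$ are complete and compatible, then
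$$\text{a cell of }\Pi_r\text{ lies in }T_r\text{ unless its column contains one of }a_1,\dots,a_{r-1}.\tag{4}$$
In particular, $a_r\in T_r$.

*Acceptance.* Suppose that $F_t=1$. Start $X$ with all variables $\mathsf{Held}_{r,a}$ with $a\in S_r$. Then, for $r=1,\dots,R$, append the following in this order:

1. $\mathsf{On}_{r,a}$ for $a\in T_r$;
2. $\mathsf{Mark}_{a_r}$, and $\mathsf{Open}_a$ for $a\in T_r$ with $a\sim a_r$;
3. $\mathsf{Addr}_{r,a_r}$;
4. $\mathsf{Digit}_{r,c,j,i_j}$ for $(c,i)\in\Pi_r$ and all $j$;
5. $\mathsf{Ptr}_{r,a}$ for $a\in\Pi_r$;
6. $\mathsf{Free}_{r,a}$ for $a\notin S_r$.

Finally append $\mathsf{Out}$.

Step 1 is supported by the initial variables and by step 6 of the earlier rounds. The selectors in steps 2 and 4 are supported because round $r$ is complete. For step 3, note that $a_r\in T_r$, and that each cell in the column of $a_r$ lies in $T_r$ or in some $S_s$ with $s<r$. Step 5 follows from step 4. For step 6, a cell outside $S_r$ is not in the column of $a_r$ and differs from the cell of $\Pi_r$ in its own column.

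The variable $\mathsf{Out}$ is supported through step 3, and each recurrent variable of $X$ is supported through step 3 or step 5. So the system accepts.

*Rejection.* Suppose that $F_t=0$, and let $p$ be the first empty round. Let $S_p$ be the set of all cells, and define $T_p$ as before. For $r=1,\dots,p$, obtain $Y_r$ from $Y_{r-1}$ by adding:

1. $\mathsf{Held}_{r-1,a}$ for $a\notin S_{r-1}$, if $r>1$;
2. $\mathsf{Free}_{r,a}$ for $a\in S_r$;
3. $\mathsf{On}_{s,a}$ for $a\in T_r$ and $s\ne r$;
4. $\mathsf{Open}_a$ for $a\in T_r$ with $\operatorname{open}(r,a)=0$, and $\mathsf{Mark}_a$ for $a\in T_r$ with $\operatorname{mark}(r,a)=0$;
5. $\mathsf{Addr}_{r,a}$ for all $a$ with $\operatorname{mark}(r,a)=0$;
6. $\mathsf{Digit}_{r,c,j,\beta}$ whenever $\operatorname{sheet}(r,a_r,c,j,\beta)=0$, and $\mathsf{Ptr}_{r,a}$ for $a\notin\Pi_r$, if $r<p$;
7. $\mathsf{Out}$, if $r=p$.

We check that these variables are refuted, item by item.

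1. These are the only recurrent variables. They are refuted by items 5 and 6 of round $r-1$, hence by $Y_{r-1}$.
2. If $r=p$ or $a\sim a_r$, the first factor of $\mathsf{Free}_{r,a}$ is false by item 5. Otherwise $a\in\Pi_r$, and the second factor is false by item 6.
3. For $s<r$ we have $\mathsf{Held}_{s,a}\in Y_r$. For $s>r$ we use $\mathsf{Free}_{r,a}\in Y_r$.
4. By item 3, the only argument that can lie outside $Y_r$ is $\mathsf{On}_{r,a}$. It has bit $0$.
5. If $a\in S_s$ for some $s<r$, then $\mathsf{Free}_{s,a}\in Y_r$. If $a\in T_r$, then $\mathsf{Mark}_a\in Y_r$. Otherwise $r<p$, and the column of $a$ contains none of $a_1,\dots,a_r$. The cell $a'$ of $\Pi_r$ in this column then lies in $T_r$ by (4), and $\operatorname{open}(r,a')=0$. So $\mathsf{Open}_{a'}$ and all $\mathsf{Held}_{s,a'}$ with $s<r$ lie in $Y_r$.
6. By item 5, the only argument of $\mathsf{Digit}_{r,c,j,\beta}$ that can lie outside $Y_r$ is $\mathsf{Addr}_{r,a_r}$. It has bit $0$. The row of a cell $a\notin\Pi_r$ differs in some digit from the row of $\Pi_r$ in that column, so $\mathsf{Ptr}_{r,a}$ is refuted as well.
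7. By item 5, all variables $\mathsf{Addr}_{p,a}$ lie in $Y_p$.

So the system rejects. ∎

## 5 Geometric hardness for mean payoff games

Following [14], an *LDT for an arena* $G$ is a finite deterministic tree $\mathcal T$ with tests $\langle\alpha,w\rangle\ge0$, $\alpha\in\mathbb Z^E$, that outputs the winning region of Max for every $w\in\mathbb R^E$.

The *node subdivision* consists of the relatively open cells of the arrangement of all hyperplanes tested in $\mathcal T$. The *leaf subdivision* consists of the nonempty sets of inputs that reach the same leaf. All these cones are rational, so they contain integer points. We put
$$\mathrm{RM}(\mathcal T)=\max_{P\text{ node cell}}\ \min_{w\in P\cap\mathbb Z^E}\|w\|_\infty,\qquad\mathrm{RM}_{\rm leaf}(\mathcal T)=\max_{P\text{ leaf cone}}\ \min_{w\in P\cap\mathbb Z^E}\|w\|_\infty .$$
The first quantity is the representability measure of [14]. Every leaf cone is a union of node cells, so $\mathrm{RM}_{\rm leaf}(\mathcal T)\le\mathrm{RM}(\mathcal T)$.

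### 5.1 The node subdivision

**Corollary 5.1.** *Let $G$ be an arena on one of the graphs in parts 1 and 2 of Theorem 2.4. Then, with the minimum taken over all LDTs for $G$,*
$$(\gamma\sqrt n)^{m-n+1}\le\min_{\mathcal T}\mathrm{RM}(\mathcal T)\le\bigl(\sqrt{n+1}\bigr)^{m-n+1}.$$

*Proof.* By [14, Section 5.3], every LDT for a strongly connected arena tests the hyperplane $w(C)=0$ at some node, for every cycle $C$. Hence $\mathrm{RM}(\mathcal T)\ge W(G)$. Equality holds for a tree that tests exactly these hyperplanes. Now apply Theorem 2.4 and (1). ∎

### 5.2 The leaf subdivision

**Theorem 5.2.** *There are a constant $\delta>0$ and a sequence of strongly connected arenas, with numbers of edges tending to infinity, with the following property. If $G$ is an arena of the sequence with $m$ edges, then every LDT $\mathcal T$ for $G$ satisfies*
$$\mathrm{RM}_{\rm leaf}(\mathcal T)\ge2^{\delta\,m^{1/5}/\log m}.$$
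*Moreover, $\mathcal T$ has at least $2^{\delta\,m^{6/5}/\log m}$ nonempty leaves, and hence depth at least $\delta\,m^{6/5}/\log m$.*

*Proof.* Let $t$ be a large power of two and consider $F_t$. Then $N=O(t^4)$. Put
$$D=\frac{Rt^2}4=\Theta\Bigl(\frac{t^3}{\log t}\Bigr),\qquad L=\bigl\lceil(2D+6)\log_2(32N)\bigr\rceil=\Theta(t^3),\qquad q=2^L.$$
Apply Lemma 4.3 to the system of Proposition 4.4. The resulting arena $G$ has
$$m=O(Rt^4+t^2L)=O(t^5)$$
edges, and $m\ge L$ tends to infinity.

Let $\mathcal T$ be an LDT for $G$. Substitute $w=w(x)$ into its tests, and let each leaf report whether $v_0$ lies in its winning region. The resulting tree has affine tests and computes $F_t(\operatorname{dec}(x))$ on $[0,q]^N$ wherever this is defined.

By Lemma 3.4 and Theorem 3.1, the number of nonempty leaves of $\mathcal T$ is at least
$$2^{DL/2}=2^{\Omega(t^6/\log t)}.$$
Since $m=O(t^5)$, this proves the claims on the number of leaves and on the depth.

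The leaf cones are pairwise disjoint, and each contains an integer vector of norm at most $W=\mathrm{RM}_{\rm leaf}(\mathcal T)$. Therefore $(2W+1)^m\ge2^{DL/2}$, which gives
$$\log_2(2W+1)\ge\frac{DL}{2m}=\Omega\Bigl(\frac t{\log t}\Bigr)=\Omega\Bigl(\frac{m^{1/5}}{\log m}\Bigr).\qquad∎$$

In particular, no LDT algorithm for MPGs admits a preprocessing that preserves its run and always returns integer weights of quasipolynomial magnitude. This holds even if the preprocessing knows the arena and has unlimited time.

## 6 Discussion and further thoughts

For the node subdivision, the worst case is now known up to a factor $2^{O(m)}$ in the two settings of Corollary 5.1. For the leaf subdivision a gap remains. The worst-case value of $\min_{\mathcal T}\mathrm{RM}_{\rm leaf}(\mathcal T)$ lies between $2^{\Omega(m^{1/5}/\log m)}$ and $2^{O(m\log n)}$, and we do not know whether it is exponential in $m$.

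One source of loss is that Theorem 3.1 needs numbers with about $D\log N$ bits. It would be interesting to know whether $O(\log N)$ bits suffice. Our adversary also relies on the tree being deterministic, so we leave the depth of randomized LDTs for mean payoff games open.
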